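# The Variables of a Profinite Causal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rischel defined profinite causal models as flat functors on an error-enriched category of finite causal models. We determine which systems of interventional distributions can be carried by the variables of such a model. For an arbitrary set of finite-valued variables, the only obstruction is a finite configuration that we call a *feedback*, and it can be detected by greedily merging values. This is a Kolmogorov extension theorem for causal abstraction. It depends on the enrichment: we exhibit a system whose finite parts are all exact abstractions of finite models, but which no limit of exact abstractions realizes. For finitely many variables we also characterize the exact abstractions of finite models. The least error attainable with $N$ low-level states per variable is eventually zero, of order $N^{-1/2}$, or bounded away from zero.

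**Contents**

1. Introduction
2. Tables and their realizations
3. Feedback
4. Finite models
5. Profinite models

## 1 Introduction

> Nothing happens at random, but everything for a reason and by necessity.
>
> Leucippus

An experimenter does not usually see mechanisms. What she records is a *table*: for each way of setting finitely many variables, the joint distribution of finitely many others. To explain the table is to present it as an abstraction of some underlying causal model.

In [12], Rischel organizes finite acyclic models into a category in which every abstraction has an error. He then defines an infinite, or *profinite*, model through its finite approximations. Such a model has *generalized variables*, and [12, Section 5.2] studies the causal graphs that can relate two of them. We ask the converse question, for any number of variables: **which tables belong to the generalized variables of a profinite model?**

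Without interventions, Kolmogorov's answer is that any compatible family of distributions will do. With interventions one expects restrictions. Write $p_S(x)$ for the probability of the outcome $x$ when the variables in $S$ are set to $x_S$. Tian, Kang and Pearl [15] characterized the tables obtained from acyclic models by hiding variables. These satisfy a system of inequalities, among them $p_S(x)\le p_{S'}(x)$ for $S\subseteq S'$.

Abstractions may also cluster variables and merge values. It turns out that only a condition on supports then remains of these inequalities, and in the profinite limit even that disappears. What remains of acyclicity is the absence of a *feedback*. This is a nontrivial coarsening of finitely many variables in which any two distinct coarse values of a variable differ in their effect on the other coarse variables (Definition 3.1). We prove three results.

- **Theorem 4.2.** A table on finitely many variables is an exact abstraction of a finite model if and only if it has no feedback and $p_S(x)>0$ implies $p_{S'}(x)>0$ for $S\subseteq S'$. In the remaining cases we find the order of the least error.
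- **Theorem 5.1.** A table on any set of variables is realized by a profinite model if and only if it has no feedback.
- **Theorem 5.5.** Limits of exact abstractions do not suffice, even when every finite part of the table is an exact abstraction of a finite model.

For instance, a profinite model can have a variable that reports with certainty whether another variable was intervened on. It cannot have two bits whose causal order is decided by a coin. The third result shows that the errors in [12] are needed even to explain tables that have exact explanations locally.

The closest earlier results are those of [12] and [15]. Tables are a finitary form of the causal spaces of Park et al. [11], whose abstractions are studied in [1]. Milz et al. [10] prove a Kolmogorov extension theorem for processes with interventions. Their theorem extends compatible statistics to an infinite index set. Ours must also produce finite acyclic mechanisms, hidden variables included, that approximate one another under all interventions.

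Rubenstein et al. [14] obtain cyclic models as transformations of time series by restricting the allowed interventions, and Rischel and Weichwald [13] average over low-level interventions. We keep the convention of [12], in which every low-level implementation of an intervention counts. The loss of inequalities for rich state spaces has a precedent in Gunsilius's theorem on instruments with continuous treatments [5].

### 1.1 Guide to reading

Section 2 recalls the definitions and contains all the category theory we need. Its two lemmas can be taken on trust at first. Section 3 introduces feedbacks and their counterpart, schedules. Section 4 treats finite models. Section 5 proves the extension theorem and the failure of its exact version.

### 1.2 Acknowledgements

Several ideas below are borrowed. Merging values with equal effects comes from lumpability [7] and causal feature learning [2]. Detecting interference by comparison with a secret key is the principle of authentication codes [4]. Lemma 2.6 adapts the relation between Cauchy nets and flat weights on generalized metric spaces [16]. The factorization at the end of Section 5.3 is familiar from causal conditioning [8].

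## 2 Tables and their realizations

Let $d(p,q)=\sqrt{\mathrm{JSD}(p,q)}$ be the Jensen–Shannon distance, with logarithms in base two. It is a metric [3], it is continuous, and applying a function to both distributions does not increase it. We also use two inequalities:

$$d(p,q)^2\le \max_E|p(E)-q(E)|,\qquad d(p,q)^2\ge \tfrac12 q(E)\ \text{ if } p(E)=0. \tag{1}$$

The first is due to Lin [9]. For the second, recall that JSD is the mutual information between a fair coin and a sample drawn from $p$ or $q$ according to the coin. The sample lies in $E$ with probability $q(E)/2$, and it then determines the coin.

### 2.1 Tables

**Definition 2.1.** A *table* $T$ on a set $V$ consists of the following data.

1. A finite nonempty set $T[v]$ for each $v\in V$. We put $T[A]=\prod_{v\in A}T[v]$.
2. For disjoint finite $A,S\subseteq V$ and $x_S\in T[S]$, a distribution $T(x_A\mid \operatorname{do}x_S)$ on $T[A]$.

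For fixed $S$ and $x_S$, these distributions must be compatible under marginalization. We write $T_W$ for the restriction to $W\subseteq V$, and call $T$ *finite* if $V$ is finite.

A *finite model* $M$ is a finite directed acyclic graph with a finite nonempty set $M[g]$ and a kernel $\varphi_g$ at each vertex. If $G$ is its vertex set, we regard $M$ as a table on $G$ by

$$M(m_{G\setminus S}\mid \operatorname{do}m_S)=\prod_{g\notin S}\varphi_g(m_g\mid m_{\mathrm{pa}(g)}). \tag{2}$$

**Definition 2.2.** An *abstraction* $\alpha:U\to T$ of finite tables assigns to each variable $v$ of $T$ a nonempty set $\alpha^{-1}(v)$ of variables of $U$, its *cluster*, and a surjection $\alpha_v:U[\alpha^{-1}(v)]\to T[v]$. The clusters must be disjoint, but need not cover the variables of $U$.

The *error* $e(\alpha)$ is the largest distance between the law of $(\alpha_v)_{v\notin S}$ under $\operatorname{do}y$ and the distribution $T(-\mid\operatorname{do}\alpha(y))$. Here $S$ ranges over all sets of variables of $T$, and $y$ over $U[\alpha^{-1}(S)]$. We call $\alpha$ *exact* if $e(\alpha)=0$.

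For finite models these are Definitions 4.10 and 4.15 of [12], and they give the category $\mathsf{FinMod}$. The triangle inequality and the monotonicity of $d$ give $e(\beta\alpha)\le e(\beta)+e(\alpha)$. Since the maps on values are surjective, we also have

$$e(\alpha p)=e(\alpha)\quad\text{whenever } p \text{ is exact}. \tag{3}$$

Restrictions $T_{W'}\to T_W$ are exact abstractions. We write $r_v:T_W\to T_v$ for restriction to one variable. Its target is a finite probability space, hence a one-variable model.

### 2.2 Realizations

An *error space* is a set with a function $e$ to $[0,\infty]$. An $\mathsf{Err}$-functor $X:\mathsf{FinMod}\to\mathsf{Err}$ assigns to each finite model $M$ an error space $X(M)$ of *views*. Abstractions act functorially on views, with $e(\alpha h)\le e(\alpha)+e(h)$.

For a contravariant $\mathsf{Err}$-functor $F$, put

$$L_X(F)=\int^M F(M)\otimes X(M).$$

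Its elements are triples $(M,s,h)$ with $s\in F(M)$ and $h\in X(M)$, modulo $(M,F(\alpha)s,h)\sim(M',s,\alpha h)$. The error of a class is the infimum of $e(s)+e(h)$ over its representatives. The functor $L_X$ sends $\mathsf{FinMod}(-,M)$ to $X(M)$.

The functor $X$ is a *profinite model* if it is flat, that is, if $L_X$ preserves finite weighted limits [12, Definition 5.1]. Such limits of functors are computed pointwise. In $\mathsf{Err}$ they are finite limits of sets, and a tuple $(s_k)$ has error

$$\max_k\,(e(s_k)-c_k)_+ \tag{4}$$

for constants $c_k$ determined by the weights [12, Propositions 2.68 and 2.69]. Terms with $c_k=\infty$, and the empty maximum, are zero.

A *generalized variable* of $X$ is a view of error zero onto a one-variable model [12, Definition 5.15]. As in [12, Proposition 5.18], we give meaning to a causal statement about such variables by asking that it hold in finite views of arbitrarily small error.

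**Definition 2.3.** A family of generalized variables $\xi_v\in X(T_v)$, $v\in V$, *has table* $T$ if the following holds. For every finite $W\subseteq V$ and $\epsilon>0$ there are a finite model $M$, a view $h\in X(M)$ and an abstraction $\alpha:M\to T_W$ with

$$e(h)<\epsilon,\qquad e(\alpha)<\epsilon,\qquad (r_v\alpha)h=\xi_v\quad(v\in W).$$

In this case we say that $X$ *realizes* $T$.

A family need not have a table, since its variables may overlap or their interventions may be ambiguous. When it has one, the table is intrinsic.

**Lemma 2.4.** A family of generalized variables has at most one table.

*Proof.* Let $(M,h,\alpha)$ and $(M',h',\alpha')$ be witnesses for tables $T$ and $T'$, with the same $W$ and $\epsilon$. Consider the finite diagram formed by all the maps $M\to T_v\leftarrow M'$, with zero weights. Let $F$ be the limit of the corresponding representables.

By flatness, $(h,h',(\xi_v))$ gives an element of $L_X(F)$ of error less than $\epsilon$. So there are abstractions $a:M''\to M$ and $a':M''\to M'$, of error less than $\epsilon$, with $r_v\alpha a=r_v\alpha'a'$ for all $v\in W$. Thus $\alpha a$ and $\alpha'a'$ have the same clusters and the same maps on values. Both have error less than $2\epsilon$, so corresponding distributions of $T_W$ and $T'_W$ are within $4\epsilon$. □

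### 2.3 Cauchy systems

**Definition 2.5.** A *Cauchy system* consists of finite models $M_i$, indexed by a directed poset, and functorial transition maps $p_{ji}:M_j\to M_i$ for $j\ge i$, such that the net $e_i=\sup_{j\ge i}e(p_{ji})$ tends to zero.

**Lemma 2.6.** A Cauchy system defines a profinite model by

$$X(M)=\operatorname{colim}_i\mathsf{FinMod}(M_i,M),\qquad e([\alpha])=\lim_j e(\alpha p_{ji}),$$

where the colimit is taken in sets. The view $h_i=[1_{M_i}]$ has error at most $e_i$.

*Proof.* Let $F$ be a contravariant $\mathsf{Err}$-functor, let $s\in F(M_i)$, and put $s_j=F(p_{ji})s$. For $k\ge j\ge i$ we have $e(s_k)\le e(s_j)+e_j$. Hence $\limsup e(s_j)\le\liminf e(s_j)$, and $\ell(s)=\lim e(s_j)$ exists. Taking $F$ representable shows that $X$ is a well-defined $\mathsf{Err}$-functor with $e(h_i)\le e_i$.

The assignment $(M,s,[\alpha])\mapsto F(\alpha)s$ identifies the set $L_X(F)$ with $\operatorname{colim}_iF(M_i)$. Under this identification the error is $\ell$. Indeed, $\ell(F(\alpha)s)\le e(s)+e([\alpha])$ for every representative. Conversely, the class of $s\in F(M_i)$ has the representatives $(M_j,s_j,h_j)$, whose errors tend to $\ell(s)$.

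Filtered colimits of sets commute with finite limits. The expression (4) is continuous in the finitely many numbers $e(s_k)$, so it commutes with passage to $\ell$. Thus $L_X$ preserves finite weighted limits. □

If every $p_{ji}$ is exact, we call $X$ an *exact limit*. Then $e([\alpha])=e(\alpha)$ by (3). The infinite graphs, Poisson processes and dynamical systems of [12, Examples 5.12–5.14] are all exact limits.

## 3 Feedback

Let $T$ be a table on a finite set $W$. A *partition* $\pi$ of $T$ is a family of partitions $\pi_v$ of the sets $T[v]$. It is *trivial* if each $\pi_v$ has one block. Write $T^\pi(x_S)$ for the joint law, under $\operatorname{do}x_S$, of the blocks of the variables outside $S$. For $a,a'\in T[v]$ put

$$\delta_\pi(v;a,a')=\max\, d\big(T^\pi(x_S),T^\pi(x'_S)\big).$$

The maximum is over all $S\ni v$ and all $x_S,x'_S$ which equal $a,a'$ at $v$ and agree elsewhere. This is a pseudometric on $T[v]$. It does not depend on $\pi_v$, and it does not increase when $\pi$ is coarsened.

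**Definition 3.1.**

1. The partition $\pi$ is a *congruence* if $\delta_\pi(v;a,a')=0$ whenever $a,a'$ lie in the same block. Equivalently, $T^\pi(x_S)$ depends only on $S$ and the blocks of $x_S$.
2. A nontrivial partition $\pi$ is a *feedback* if $\delta_\pi(v;a,a')>0$ whenever $a,a'$ lie in different blocks. The least of these numbers is its *strength*.

An arbitrary table *has feedback* if one of its finite restrictions has a feedback.

**Example 3.2.**

1. Let a fair coin decide whether the bit $v$ copies the bit $w$ or $w$ copies $v$, the other bit being fair. Setting either bit makes the other agree with it with probability $3/4$. The partition into singletons is a feedback. This table is the average of the tables of two finite models.
2. Let $g_1\to g_2\to g_3$ be a chain of copies of a fair bit, and put $v=(g_1,g_3)$ and $w=g_2$ (compare [6, Section 3.4]). Each of $v,w$ affects the other, yet there is no feedback, by the next proposition. This pair fits neither causal direction, even with a confounder. So [12, Lemma 5.17] needs a hypothesis excluding interleaved clusters. We do not use that lemma.
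3. Let $v$ be a fair bit, and let $w$ be $1$ if $v$ is intervened on and $0$ otherwise. The imposed values never matter, so this table has no feedback.

**Proposition 3.3.** If a finite table $T$ has a feedback of strength $\gamma$, then every abstraction $\alpha:M\to T$ from a finite model has error at least $\gamma/2$.

*Proof.* Let $\pi$ be the feedback. Say that a vertex $g$ in the cluster of $v$ *matters* if there are values $y,y'$ of that cluster, differing only at $g$, such that $\alpha_v(y)$ and $\alpha_v(y')$ lie in different blocks. The block of each variable is a function of the vertices that matter. Some vertex matters, because $\pi$ is nontrivial and the $\alpha_v$ are surjective.

Take the last such $g$ in a topological order, with its $v,y,y'$. Choose $x_S,x'_S$ attaining $\delta_\pi(v;\alpha_v(y),\alpha_v(y'))\ge\gamma$. Lift them to $M$, using $y,y'$ at $v$ and common lifts elsewhere.

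The two interventions differ only at $g$. They therefore give the same law to the vertices before $g$, and hence to the blocks of the variables outside $S$. This common law is within $e(\alpha)$ of both $T^\pi(x_S)$ and $T^\pi(x'_S)$. □

**Definition 3.4.** A *schedule* of a finite table is a sequence of congruences $\pi^0,\dots,\pi^n$ such that $\pi^0$ is trivial, $\pi^n$ is the partition into singletons, and $\pi^t$ arises from $\pi^{t-1}$ by strictly refining the partition of a single variable $v_t$.

A schedule reveals the variables a little at a time. The law of what has been revealed is never affected by the unrevealed part of an imposed value.

**Proposition 3.5.** A finite table has either a schedule or a feedback, and not both.

*Proof.* Start from the partition into singletons, which is a congruence. Suppose the current congruence $\pi$ is neither trivial nor a feedback. Then some $a,a'\in T[v]$ in different blocks have $\delta_\pi(v;a,a')=0$. Merge these two blocks. By the triangle inequality $\delta_\pi$ vanishes on their union, so the new partition is again a congruence. The process ends at a feedback or at the trivial partition. In the second case, reversing it gives a schedule.

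Now suppose there are both a schedule and a feedback $\rho$. Let $t\ge1$ be least such that $\pi^t$ refines $\rho$. Then $\pi^{t-1}$ refines $\rho$ at all variables other than $v_t$. At $v_t$ it identifies two values $a,a'$ that $\rho$ separates. This gives

$$0<\delta_\rho(v_t;a,a')\le\delta_{\pi^{t-1}}(v_t;a,a')=0,$$

a contradiction. □

The procedure makes at most $\sum_v(|T[v]|-1)$ merges and only compares sums of entries. It therefore decides the existence of a feedback in polynomial time for an explicitly listed rational table.

## 4 Finite models

Throughout this section, $T$ is a table on a finite nonempty set $W$. For $x\in T[W]$ we put $p_S(x)=T(x_{W\setminus S}\mid\operatorname{do}x_S)$.

**Definition 4.1.** The table $T$ is *monotone* if $p_S(x)>0$ implies $p_{S'}(x)>0$ whenever $S\subseteq S'$.

Let $\epsilon_N(T)$ be the infimum of $e(\alpha)$ over abstractions $\alpha:M\to T$ from finite models in which each cluster has at most $N$ joint values. The vertices outside the clusters are unrestricted.

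**Theorem 4.2.**

1. If $T$ has a feedback of strength $\gamma$, then $\epsilon_N(T)\ge\gamma/2$ for all $N$.
2. If $T$ has no feedback and is not monotone, there are $c,C>0$ such that $cN^{-1/2}\le\epsilon_N(T)\le CN^{-1/2}$ for all large $N$.
3. If $T$ has no feedback and is monotone, there is an exact abstraction $M\to T$ from a finite model.

Part 1 is Proposition 3.3. The other two parts share a construction.

### 4.1 Keys and tags

Fix a schedule, and write $[x]_t$ for the family of $\pi^t$-blocks of $x$. Given $S\subseteq W$ and $q:T[W]\to[0,\infty)$, put

$$q^t(x)=\sum_{x':\ x'_S=x_S,\ [x']_t=[x]_t}q(x').$$

Call $q$ an *$S$-kernel* if $q^0=1$ and each $q^t(x)$ depends only on $[x]_t$. The function $p_S$ is an $S$-kernel, because each $\pi^t$ is a congruence. An affine combination of $S$-kernels is an $S$-kernel if its values are nonnegative.

Consider a procedure with input $x_S$ which determines $[x]_1,\dots,[x]_n$ in turn. If $v_t\in S$, it reads the new block from the input. Otherwise it draws a sub-block of the current block of $v_t$, with a law depending only on $[x]_{t-1}$. Its outcome probabilities form an $S$-kernel.

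Every $S$-kernel $q$ arises in this way. If $v_t\in S$, then $q^t=q^{t-1}$. If $v_t\notin S$ and $q^{t-1}>0$, the *ratios* $q^t/q^{t-1}$ form a distribution on sub-blocks. The product of these ratios is $q$.

We now describe a finite model, depending on an integer $K\ge2$. Its graph is complete, and its vertices come in the following order.

1. For each $v\in W$, a *key* $k_v$, uniform on $\{1,\dots,K\}$.
2. For each $v\in W$, a *tag* $c_v$, which copies $k_v$.
3. Vertices $y_1,\dots,y_n$, where the values of $y_t$ are the blocks of $\pi^t_{v_t}$.

The cluster of $v$ consists of $c_v$ and the $y_t$ with $v_t=v$. The keys belong to no cluster.

To *decode* a value of this cluster, start with the block $T[v]$ and read the $y_t$ in order. If $y_t$ lies in the current block, make it the current block. Otherwise use a fixed $\pi^t$-sub-block of the current block. The final block is a singleton $\{x_v\}$. This defines a surjection $\alpha_v$, and $[x]_t$ depends only on $y_1,\dots,y_t$.

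Put $F=\{v:c_v\neq k_v\}$. The mechanism of $y_t$ will draw a sub-block of the current block, with a law depending only on $F$ and $[x]_{t-1}$. For $F\subseteq S$, let $R_{F,S}$ be the $S$-kernel obtained by running these mechanisms with $F$ fixed.

Under an intervention on the clusters of $S$, the set $F$ is a random subset of $S$. It contains each element independently with probability $1-1/K$. However $x_S$ is lifted, the decoded outcome therefore has law

$$\sum_{F\subseteq S}w_{F,S}R_{F,S},\qquad w_{F,S}=(1-1/K)^{|F|}K^{-|S\setminus F|}. \tag{5}$$

The weights sum to one, and $w_{S,S}\ge1-|W|/K$.

### 4.2 Choosing the mechanisms

*Proof of Theorem 4.2(2).* Let $y_t$ follow the ratios of $p_F$ whenever $v_t\notin F$ and these are defined. Otherwise let it choose a fixed sub-block. Then $R_{S,S}=p_S$, so (1) and (5) give $e(\alpha)^2\le|W|/K$. Each cluster has at most $C_0K$ values, where $C_0$ depends only on the schedule. This proves the upper bound.

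For the lower bound, choose $S$, $v\notin S$ and $x$ with $p_S(x)>0=p_{S\cup\{v\}}(x)$. Let $\alpha:M\to T$ have error $\epsilon$ and clusters with at most $N$ values. Fix a lift $y$ of $x_S$. Let $E$ be the event that the variables outside $S\cup\{v\}$ take the values given by $x$.

For any lift $y'$ of $x_v$, equations (2) and (1) give

$$M(y',E\mid\operatorname{do}y)\le M(E\mid\operatorname{do}y,y')\le2\epsilon^2.$$

Summing over $y'$, the outcome $x$ has probability at most $2N\epsilon^2$ under $\operatorname{do}y$.

By compactness of the simplex, there is $\epsilon_0>0$ such that every distribution within $\epsilon_0$ of $T(-\mid\operatorname{do}x_S)$ gives this outcome probability at least $p_S(x)/2$. Hence $\epsilon^2\ge\min\{\epsilon_0^2,\ p_S(x)/(4N)\}$. □

For exactness, we compensate for the occasions on which an imposed tag happens to match its key. This is possible if those occasions never produce an outcome that $T$ forbids.

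*Proof of Theorem 4.2(3).* First, for $F\subseteq F'$,

$$p_F^t(x)>0\ \Longrightarrow\ p_{F'}^t(x)>0. \tag{6}$$

Indeed, some $x'$ with $[x']_t=[x]_t$ has $p_F(x')>0$, and then $p^t_{F'}(x)=p^t_{F'}(x')\ge p_{F'}(x')>0$.

Given $F$ and $x$, put $F_0=F$ and

$$F_t=\begin{cases}F_{t-1}&\text{if }p^t_{F_{t-1}}(x)>0,\\ F_{t-1}\cup\{v_t\}&\text{otherwise.}\end{cases}$$

This set depends only on $F$ and $[x]_t$. By induction, $p^t_{F_t}(x)>0$ for all $t$. In the second case this follows from $p^t_{F_t}=p^{t-1}_{F_t}$ and (6).

Suppose we have, for each $F$, an $F$-kernel $q_F$ with the same support as $p_F$. Define the mechanism of $y_t$ as follows.

- If $v_t\in F_{t-1}$, choose a fixed sub-block.
- If $v_t\notin F_{t-1}$ and $F_{t-1}=F$, follow the ratios of $q_F$.
- If $v_t\notin F_{t-1}$ and $F_{t-1}\ne F$, follow the ratios of $p_{F_{t-1}}$.

All denominators are positive. The kernel $R_{F,S}$ involves no $q$ other than $q_F$.

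Let $F\subseteq S$. Along a run of positive probability for $R_{F,S}$ we have $F_t\subseteq S$ for all $t$. The induction step is clear if $v_t\in S$. If $v_t\notin S$, the mechanism chooses a block with $p^t_{F_{t-1}}>0$, so $F_t=F_{t-1}$.

This has two consequences. First, $R_{S,S}=q_S$. Second, $R_{F,S}(x)>0$ implies $p_S(x)>0$, since $p_{F_n}(x)>0$ and $F_n\subseteq S$.

Let $\mu$ be the least positive number among the $p_S(x)$, and take $K>|W|/\mu$. By induction on $|S|$, define

$$q_S=\frac1{w_{S,S}}\Big(p_S-\sum_{F\subsetneq S}w_{F,S}R_{F,S}\Big).$$

The subtracted sum vanishes outside the support of $p_S$, and it is at most $|W|/K<\mu$ everywhere. So $q_S$ is nonnegative and has the same support as $p_S$. It is an affine combination of $S$-kernels, hence an $S$-kernel. With these choices, (5) equals $p_S$ for every $S$. □

**Remark 4.3.** Every strictly positive finite table without feedback falls under part 3. Example 3.2(3) falls under part 2, so no finite model explains it exactly.

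## 5 Profinite models

**Theorem 5.1.** For a table $T$ on an arbitrary set $V$, the following are equivalent.

1. Some profinite model realizes $T$.
2. Every finite restriction $T_W$ admits abstractions $M\to T_W$ from finite models with arbitrarily small error.
3. $T$ has no feedback.

The first condition implies the second by definition. The second implies the third by Proposition 3.3.

For the remaining implication, separate finite approximations are not enough. We need models that also approximate *one another*, including under interventions on their keys. We first put the variables in a linear order, and then build models in which each key is watched by further keys.

### 5.1 Ordering the variables

**Definition 5.2.** A table $U$ on a totally ordered set is *ordered* if

$$U(y_A\mid\operatorname{do}y_S)=U(y_A\mid\operatorname{do}y_{S\setminus\{s\}})$$

whenever $s\in S$ comes after every element of $A$.

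**Lemma 5.3.** Suppose $T$ has no feedback. Then there is an ordered table $U$ on a set $\Lambda=\bigsqcup_{v\in V}\Lambda_v$, with each $\Lambda_v$ finite and nonempty, together with surjections $\beta_v:U[\Lambda_v]\to T[v]$. For each finite $W\subseteq V$, these form an exact abstraction $U_{\Lambda_W}\to T_W$, where $\Lambda_W=\bigsqcup_{v\in W}\Lambda_v$.

*Proof.* A schedule of $T_W$ gives each $v\in W$ a strictly refining chain of partitions $\pi_{v,0},\dots,\pi_{v,n_v}$. It also gives a total order on the *steps* $(v,k)$, $1\le k\le n_v$, and it is determined by these data.

Congruences restrict to congruences on subsets of $W$, by marginalization. So schedules restrict to schedules. By Proposition 3.5, the schedules of the tables $T_W$ form an inverse system of finite nonempty sets. Its limit is nonempty.

We thus obtain a chain for every $v\in V$ and a total order on all steps. For each step $s$, the partition $\pi^{<s}$ produced by the earlier steps restricts to a congruence on every $T_W$.

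Put $\Lambda_v=\{(v,0),\dots,(v,n_v)\}$. Place the elements $(v,0)$ before all the steps, in any total order. The values of $(v,k)$ are the blocks of $\pi_{v,k}$, so $(v,0)$ has only one value. Let $\beta_v$ be the decoding of Section 4.1, and fix a default value for each element of $\Lambda$.

Given an intervention $y_S$, let $F=\{v:(v,0)\in S\}$. Define the distributions of $U$ as follows.

- For $v\in F$, give the elements of $\Lambda_v\setminus S$ their default values, and put $x_v=\beta_v(y_{\Lambda_v})$.
- Draw any required finite set of the other $x_v$ jointly from $T(-\mid\operatorname{do}x_F)$. For these $v$, give each $(v,k)\notin S$ the $\pi_{v,k}$-block of $x_v$ as its value.

These distributions are compatible under marginalization. Taking $S=\Lambda_F$ shows that $\beta$ is exact.

To see that $U$ is ordered, let $s=(v,k)\in S$ come after all of $A$. If $k=0$, the elements of $A$ have one value each and there is nothing to prove. If $k\ge1$, removing $s$ from $S$ leaves $F$ unchanged. When $v\notin F$, it has no effect on $y_A$. When $v\in F$, it changes $x_v$ only within its block of $\pi_{v,k-1}=\pi^{<s}_v$. But $y_A$ is a fixed function of the $\pi^{<s}$-blocks of finitely many variables outside $F$. Since $\pi^{<s}$ is a congruence, the law of $y_A$ is unchanged. □

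### 5.2 Guarding the keys

**Proposition 5.4.** Let $U$ be an ordered table on an infinite set $\Lambda$. There is a Cauchy system $(M_Z)$, indexed by the finite nonempty subsets of $\Lambda$, with abstractions $\sigma_Z:M_Z\to U_Z$ that commute with transition maps and restrictions. Moreover,

$$e(\sigma_Z)^2\le\frac1{|Z|},\qquad e(p_{ZY})^2\le\frac2{|Y|}\quad(Y\subseteq Z).$$

*Proof.* **The vertices.** For each finite nonempty $Y\subseteq\Lambda$ introduce a vertex $g_Y$, called a *guard*. The vertex set of $M_Z$ is

$$G_Z=Z\sqcup\{g_Y:\emptyset\ne Y\subseteq Z\}.$$

Put the guards first, with larger sets before smaller ones, and then $Z$ in its given order. Use the complete acyclic graph for this order.

Let $N_Y=|Y|\,|G_Y|$. In $M_Z$, a vertex $g$ has one coordinate $c_{g,Y}\in\{1,\dots,N_Y\}$ for each $Y\subseteq Z$ with $g\in G_Y$. A vertex $\lambda\in Z$ also has a coordinate $y_\lambda\in U[\lambda]$. The value set of a vertex is the full product of its coordinate sets.

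For $Y\subseteq Z$, the map $p_{ZY}$ retains the vertices and coordinates present in $M_Y$. The map $\sigma_Z$ retains the vertices in $Z$ and their coordinates $y_\lambda$. These are abstractions, and they commute as required.

**The mechanisms.** The guard $g_Y$ draws the *key* $k_Y=c_{g_Y,Y}$ uniformly. Every other $g\in G_Y$ comes after $g_Y$ and sets $c_{g,Y}=k_Y$.

Call a vertex $g$ of $M_Z$ *marked* if $c_{g,Z}\ne k_Z$. The guard $g_Z$ is never marked. Fix a default value in each $U[\lambda]$. We define the rule for $y_\lambda$ in $M_Z$ by recursion on $|Z|$.

- **(a)** Suppose no guard is marked. Let $B$ be the set of elements of $Z$ before $\lambda$, and let $F\subseteq B$ consist of the marked ones. Draw $y_\lambda$ from its conditional law given $y_{B\setminus F}$ under $U(-\mid\operatorname{do}y_F)$. Use the default if the conditioning event has probability zero.
- **(b)** Suppose the sets $Y$ with $g_Y$ marked have a greatest element under inclusion, and this $Y$ contains $\lambda$. Apply the rule for $y_\lambda$ in $M_Y$ to the coordinates retained by $p_{ZY}$.
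- **(c)** In all other cases use the default.

Each rule reads only earlier vertices. Under any intervention, the $c$-coordinates are determined by the keys and the imposed values. We may therefore draw all keys first and argue conditionally on them.

Consider an intervention on $I\subseteq G_Z\setminus\{g_Z\}$. Let $E_Z$ be the event that $k_Z$ differs from all the imposed values $c_{g,Z}$, $g\in I$. On $E_Z$ the marked vertices are exactly those in $I$. The event fails with probability at most $|I|/N_Z\le1/|Z|$.

**The error of $\sigma_Z$.** Let $I\subseteq Z$, and fix keys in $E_Z$. Rule (a) applies to each $\lambda\in Z\setminus I$, with $F=I\cap B$. Since $U$ is ordered, replacing $\operatorname{do}y_{I\cap B}$ by $\operatorname{do}y_I$ does not change the conditional law in that rule. By the chain rule,

$$y_{Z\setminus I}\sim U(-\mid\operatorname{do}y_I)\quad\text{given any keys in }E_Z. \tag{7}$$

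Now (1) gives $e(\sigma_Z)^2\le1/|Z|$.

**The error of $p_{ZY}$.** Let $Y\subsetneq Z$. Intervene on $I\subseteq G_Y$ in $M_Z$, and make the projected intervention in $M_Y$. Use the same keys $k_{Y'}$, $Y'\subseteq Y$, in both models. Then all $c$-coordinates of $M_Y$ agree with those of $M_Z$. We compare the laws of $y_{Y\setminus I}$ given the keys.

- Suppose $g_Y\in I$. On $E_Z$, the greatest set with a marked guard in $M_Z$ is $Y$. By (b), $M_Z$ runs the rules of $M_Y$ on $Y$.
- Suppose $I$ contains a guard but not $g_Y$. On $E_Z\cap E_Y$ the marked set is $I$ in both models. Each $\lambda\in Y\setminus I$ follows the same instance of (b) or (c) in both.
- Suppose $I$ contains no guard. On $E_Z\cap E_Y$ both laws equal $U(y_{Y\setminus I}\mid\operatorname{do}y_I)$, by (7).

So the conditional laws agree outside an event of probability at most $2/|Y|$, and (1) gives the stated bound. Since $\Lambda$ is infinite, the system is Cauchy. □

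*Proof of Theorem 5.1.* Suppose $T$ has no feedback. We may assume that $V$ is infinite, by adding one-valued variables whose interventions have no effect. Apply Lemma 5.3 and then Proposition 5.4. Let $X$ be the profinite model given by Lemma 2.6.

For finite $W\subseteq V$ and $Z\supseteq\Lambda_W$, the composite

$$\alpha_{Z,W}:M_Z\to U_Z\to U_{\Lambda_W}\to T_W$$

has error at most $|Z|^{-1/2}$. For $v\in W$, the class $\xi_v=[r_v\alpha_{Z,W}]\in X(T_v)$ is independent of $Z$ and $W$. Letting $Z$ grow shows that it has error zero. Finally, $(r_v\alpha_{Z,W})h_Z=\xi_v$ and $e(h_Z)\le(2/|Z|)^{1/2}$. Thus $(\xi_v)$ has table $T$. □

### 5.3 Exact limits do not suffice

Theorem 5.1 says that approximate explanations of the finite parts of a table guarantee an explanation of the whole. The corresponding statement for exact explanations is false.

**Theorem 5.5.** There is a strictly positive table on countably many binary variables with the following properties.

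1. Every finite restriction is an exact abstraction of a finite model.
2. Some profinite model realizes it.
3. No exact limit realizes it.

*Proof.* The variables, in order, are $u,z_1,z_2,\dots,a,b$. Draw an auxiliary fair bit $\theta$. Generate the variables that are not intervened on as follows, with independent noise.

- $u$ is a fair bit.
- $z_i$ equals $\theta$ with probability $2/3$.
- $a$ equals $1$ with probability $\frac14+\sum_{i\ge1}2^{-i-1}z_i$.
- If $u$ is intervened on, then $b=\theta$. Otherwise $b$ equals $a$ with probability $2/3$.

The resulting table $T$ is strictly positive and ordered. An ordered table has no feedback, since the last variable with a nontrivial partition cannot affect the blocks of the others. Theorems 4.2 and 5.1 give the first two claims.

Suppose that an exact limit of models $M_i$ realizes $T$ through variables $\xi_v$. When $u$ is intervened on, the $z_i$ almost determine $b$ before $a$ is settled. We will show that this prevents $a$ from affecting $b$ even when $u$ is left alone.

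**Exact finite views.** Fix a finite $W$. By Definition 2.3 and (3), there are abstractions $\alpha:M_i\to T_W$ of arbitrarily small error with $[r_v\alpha]=\xi_v$ for all $v\in W$. Any two of them become equal after composition with suitable transition maps. By (3) they all have the same error, so they are exact.

Consequently we can fix a finite model $M$ and an exact $\alpha:M\to T_{\{u,a,b\}}$ with the following property. For every $n$ there are a finite model $M'$ and exact abstractions

$$p:M'\to M,\qquad \alpha':M'\to T_{\{u,z_1,\dots,z_n,a,b\}},$$

such that $\alpha'$ restricts to $\alpha p$.

Let $C$ and $D$ be the clusters of $u$ and $a$ in $M$, and let $R$ be the set of remaining vertices. The probabilities $M(E\mid\operatorname{do}m_C,m_D)$, for $E\subseteq M[R]$, form a finite set. Let $\eta>0$ be the least gap between two distinct members.

Under any intervention on exactly $u$ and $a$ in $T$, let $\epsilon_n$ be the probability that $b$ differs from the majority of $z_1,\dots,z_n$. It does not depend on the imposed values, and it tends to zero. Fix an odd $n$ with $2\epsilon_n<\eta$, and take the corresponding $M'$.

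**Partitions of $M$.** Number the vertices of $M'$ from $1$ to $\ell$ in a topological order. For a vertex $g$ of $M$, let $\pi^t_g$ be the finest partition of $M[g]$ that identifies $p_g(y)$ and $p_g(y')$ whenever $y$ and $y'$ agree on all vertices numbered at most $t$. Write $[m]_t$ for blocks of $\pi^t$.

These blocks are functions of the first $t$ vertices of $M'$. The partition $\pi^\ell$ consists of singletons. Each $\pi^t$ refines $\pi^{t-1}$ and differs from it at no more than one vertex of $M$.

Let $s+1$ be the number of the last vertex on which $\alpha'_a$ depends. Each $\alpha'_{z_i}$ depends only on the first $s$ vertices. Otherwise, since clusters are disjoint, two lifts of $z_i=0$ and $z_i=1$ would differ only at a vertex after $s+1$. Imposing them would give the same law of $a$, whereas in $T$ the two probabilities of $a=1$ differ by $2^{-i-1}$.

For $t\ge s$ and a configuration $m$ of $M$, put

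$$P^t(m)=M([m_R]_t,\ b=1\mid\operatorname{do}m_C,m_D),\qquad Q^t(m)=M([m_C]_t\mid\operatorname{do}m_R,m_D).$$

We claim that both depend only on $[m]_t$. It suffices to consider replacing one imposed value $p_g(y)$ by $p_g(y')$, with $y,y'$ as in the definition of $\pi^t_g$. Lift the two interventions to $M'$, using $y,y'$ at $g$ and common lifts elsewhere. They give the same law to the first $t$ vertices. Since $p$ is exact, $Q^t$ is unchanged.

For $P^t$, replace $b$ by the majority of $z_1,\dots,z_n$, which is also a function of the first $t$ vertices. The two probabilities then agree. Since $\alpha'$ is exact, the replacement changes each by at most $\epsilon_n$. So the two values of $P^t$ differ by less than $\eta$, and are equal. This proves the claim.

**Leaving $u$ alone.** Let

$$\Sigma_t(m_D)=\sum P^t(m)\,Q^t(m),$$

where the sum contains one representative $(m_C,m_R)$ of each $\pi^t$-block. By (2),

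$$M(m_C,m_R\mid\operatorname{do}m_D)=M(m_R\mid\operatorname{do}m_C,m_D)\,M(m_C\mid\operatorname{do}m_R,m_D).$$

Hence $\Sigma_\ell(m_D)=M(b=1\mid\operatorname{do}m_D)$.

For $t>s$ we have $\Sigma_t=\Sigma_{t-1}$. If the two partitions agree on $C$, then $Q^t=Q^{t-1}$ is constant on each $\pi^{t-1}$-block, and the values of $P^t$ on its sub-blocks sum to $P^{t-1}$. Otherwise the partitions agree on $R$, and the same argument applies with $P$ and $Q$ exchanged.

Thus $M(b=1\mid\operatorname{do}m_D)=\Sigma_s(m_D)$ depends only on $[m_D]_s$. By the choice of $s$, there are lifts of $a=0$ and $a=1$ to $M'$ that differ only at vertex $s+1$. Their images in $M[D]$ have the same $\pi^s$-block. Since $\alpha$ is exact, it follows that

$$\tfrac13=T(b=1\mid\operatorname{do}a=0)=T(b=1\mid\operatorname{do}a=1)=\tfrac23,$$

a contradiction. □

**Remark 5.6.** The argument under "Exact finite views" applies to any table. So a table realized by an exact limit has no feedback, and all its finite restrictions are monotone. For finitely many variables these conditions are also sufficient, by Theorem 4.2. For infinitely many variables they are not, and we do not know an intrinsic characterization of the tables realized by exact limits.
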